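\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,enumitem,cite}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\x}{\bs x}
\newcommand{\y}{\bs y}
\newcommand{\z}{\bs z}
\newcommand{\f}{\bs f}
\newcommand{\T}{\bs T}
\newcommand{\lam}{\bs\lambda}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cU}{\mathcal U}
\newcommand{\RR}{\mathbb R}

\begin{document}

\title{Identifiable Autoregressive Variational Autoencoders Need Only $2k+1$ Transitions per Segment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Identifiability from Short Segments}
\institute{}
\maketitle

\begin{abstract}
Identifiability theorems for variational autoencoders with nonstationary latent components take as given the whole conditional distribution of the data at several values of an auxiliary variable. In spatio-temporal data, each value is seen only a few times and may never recur. We show that a bounded number of observations per value is enough. For autoregressive exponential families with $k$ sufficient statistics per component, the affine identifiability theorem of Sipil\"a, Nordhausen and Taskinen holds when only the pooled distribution of $2k+1$ transitions sharing a value is known. The number of components is arbitrary, and the unobserved parameters may take a continuum of values. With $2k+2$ transitions the model is identified even against nonparametric competitors, and four transitions already force a competing unmixing function to give conditionally independent components. All three numbers are sharp. For a single series of order $R$, with analytic statistics and regimes that have stationary distributions, $2k+4R+1$ consecutive observations per segment suffice.
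\end{abstract}

\section{Introduction}

Let $\x(\bs s,t)\in\RR^S$ be a multivariate observation made at location $\bs s$ and time $t$. Nonlinear blind source separation (BSS) explains such data by $P$ latent components $\z=(z_1,\dots,z_P)^\top$, an unknown mixing function $\f$ and noise $\bs\epsilon$,
\begin{align}
\x=\f(\z)+\bs\epsilon. \label{eq:mix}
\end{align}
The components can be recovered only if they have further structure, and a common choice is nonstationarity indexed by an auxiliary variable $u$ \cite{tcl,gcl}. The identifiable variational autoencoder (iVAE) \cite{ivae} assumes that, given $u$, each component belongs to an exponential family with $k$ sufficient statistics. Sipil\"a, Nordhausen and Taskinen \cite{snt} extended this model to autoregressive (AR) components. Their main theorem says that the sufficient statistics are determined up to an affine map by the conditional distributions of the data at $Pk+1$ sufficiently different values of $u$. Recent results with an observed auxiliary variable, such as \cite{yamada}, also start from conditional distributions.

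These distributions can be learned if each value of $u$ is observed many times, or if the parameters vary smoothly with $u$. Neither need be true when $u$ is a segment of space and time. For example, the segmentation in the simulations of \cite{snt} leaves five observations per cell on average. Collecting more data then adds new segments with new parameters, as in the incidental parameter problem \cite{ns}. What a large data set does reveal is the joint distribution of a few observations from a randomly chosen segment. We call this the pooled distribution.

Several results do without an observed $u$. Hidden Markov nonlinear ICA \cite{hmm} and its regime-switching successors \cite{song,balsells,hulsman} use a finite set of regimes. Structured nonlinear ICA \cite{snica} needs unconditionally independent components, and this fails in general when their parameters vary together. In mixture theory, Vandermeulen and Scott \cite{vs} proved that groups of $2m-1$ observations identify a mixture of $m$ distributions among mixtures of at most $m$, that groups of $2m$ identify it among all finite mixtures, and that both numbers are sharp. These counts grow with the number of regimes. Mixtures over a \emph{known} exponential family are classical \cite{bn}.

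The closest tool for a continuous hidden variable is the three-measurement theorem of Hu and Schennach \cite{hs}. Without autoregression, it points to the count $2k+1$ when observations are grouped, in the manner of \cite{amr}, into sets of sizes $k$, $k$ and $1$. We borrow this grouping. That theorem, however, assumes bounded densities, a known normalization of the hidden variable, and injectivity of certain operators in every competing model. Dynamic versions under rank or injectivity conditions are given in \cite{ks,hushum}.

In this paper, we prove the conclusion of \cite[Theorem~1]{snt} from the pooled distribution of $2k+1$ transitions. The exponential family and the distribution of $u$ are both unknown, the lagged values may depend on $u$, and the mixing function is only measurable and injective. The proof reduces the problem to a local Cauchy equation and uses no spectral decomposition. Section~2 gives the model and the identifiability results, including versions for nonparametric competitors and for a single series. Section~3 shows that the bounds for separate transitions cannot be lowered, and Section~4 concludes. Lemmas and proofs are in Appendices~A and~B.

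\section{Segmented latent component model and identifiability}

We first describe the model and the sampling, and then state the general results in Theorems~\ref{th:main}--\ref{th:series}. Propositions~\ref{pr:four} and~\ref{pr:gauss} concern the components themselves.

The latent vector takes values in a product $\cZ$ of $P$ open intervals. We write $\z^-$ for its $R\geq0$ previous values and call $(\z,\z^-)$ a \emph{transition}. As in \cite{snt}, the transition density is
\begin{align}
p_u(\z\mid\z^-)=\prod_{i=1}^P\frac{Q_i(z_i,z_i^-)}{Z_i(u)}\exp\bigl[\lam_i(u)^\top\T_i(z_i,z_i^-)\bigr], \label{eq:family}
\end{align}
where $Q_i>0$ and $\T_i,\lam_i$ have values in $\RR^k$, $k\geq1$. We put $Q=\prod_iQ_i$ and $Z=\prod_iZ_i$, and stack the $\T_i$ and $\lam_i$ into $\T$ and $\lam$. All functions are Borel. Every observation, lagged or not, is obtained through \eqref{eq:mix}. The noise terms are i.i.d.\ and independent of everything else, and, as in \cite{snt}, their distribution is the same in all models compared.

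Each segment has its own unobserved value of $u$, drawn from an arbitrary distribution $\pi$ on a standard Borel space $\cU$. In particular, $\lam_1(u),\dots,\lam_P(u)$ may be dependent. A segment is observed in one of two ways.

\smallskip\noindent\textbf{Design A.} We observe $n$ transitions from separate series, for example from $n$ stations. Given $u$, the $n$ lag vectors have an arbitrary positive joint density. Given $u$ and the lags, the $n$ current values are independent with densities \eqref{eq:family}.

\smallskip\noindent\textbf{Design B.} We observe $N$ consecutive values of one series. Given $u$, the first $R$ values have an arbitrary positive joint density, and the others are generated by \eqref{eq:family}.

\smallskip
The \emph{pooled distribution} is the distribution of the observations of one segment with $u$ integrated out. If successive segments form a stationary ergodic sequence, it is the almost sure limit of their empirical distribution. It is then determined by a single realization, even if no value of $u$ occurs twice.

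We mark all parts of a competing model by a tilde, including its $\tilde P$, $\tilde\cU$ and $\tilde\pi$. The \emph{regime} $K_u$ is the conditional distribution of $\f(\z)$ given $\f(\z^-)$ and $u$, where $\f$ acts on each lag separately. Regimes that agree at almost every value of the lags are considered equal.

\begin{definition}
Two models have the \emph{same regimes} if $\{K_u:u\in\cU_0\}=\{\tilde K_{\tilde u}:\tilde u\in\tilde\cU_0\}$ for some sets $\cU_0$ and $\tilde\cU_0$ of probability one. They have the \emph{same frequencies} if $\pi$ and $\tilde\pi$ have a coupling under which $K_u=\tilde K_{\tilde u}$ almost surely. Following \cite{ivae,snt}, they are \emph{affinely equivalent} if
\begin{align}
\tilde\T\bigl(\tilde\f^{-1}(\x),\tilde\f^{-1}(\x^-)\bigr)=\bs A\,\T\bigl(\f^{-1}(\x),\f^{-1}(\x^-)\bigr)+\bs c \label{eq:affine}
\end{align}
for an invertible matrix $\bs A$, a vector $\bs c$ and almost all noise-free $(\x,\x^-)$.
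\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
Consider two models of the form \eqref{eq:mix}--\eqref{eq:family}, both satisfying:
\begin{enumerate}[label=(\roman*)]
\item The characteristic function of the noise is nonzero almost everywhere.
\item The mixing function is injective.
\item Each $\T_i$ is continuous, locally absolutely continuous in $z_i$, and continuously differentiable outside a closed null set.
\end{enumerate}
If their pooled distributions agree in Design~A with $n\geq2k+1$, then they have the same regimes. If $R=0$ or the statistics are real analytic, they also have the same frequencies. If $\tilde P=P$ and the first model satisfies
\begin{enumerate}[label=(\roman*),start=4]
\item for each $i$ the functions $1,T_{i,1},\dots,T_{i,k}$ are linearly independent, and the distribution of $\lam(u)$ is not concentrated on an affine hyperplane of $\RR^{Pk}$,
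\end{enumerate}
then the two models are affinely equivalent.
\end{theorem}

Conditions (i) and (ii) are those of \cite{snt}. Condition (iii) is slightly stronger than the almost everywhere differentiability stated there, and it allows statistics such as $|z_i|$ or ReLU networks. The second half of (iv) is the rank condition of \cite{snt}. Indeed, suppose that two models have equal conditional distributions at points $u_0,\dots,u_{Pk}$ with affinely independent $\lam(u_l)$. Drawing $u$ uniformly from these points, and the lags independently of $u$, gives equal pooled distributions for every $n$. Under our regularity conditions, \cite[Theorem~1]{snt} is therefore a special case of Theorem~\ref{th:main}.

The first conclusion of Theorem~\ref{th:main} needs no rank condition. Hence any identifiability argument that starts from a common set of conditional distributions also applies to segments of $2k+1$ transitions.

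Theorem~\ref{th:main} limits the competitor to $k$ statistics per component. One more transition removes this limit. We call a model \emph{nonparametric} if its mixing function is injective and, given its auxiliary variable, its $n$ latent transitions are i.i.d.\ with an arbitrary positive density. Neither an exponential form nor independence of the components is required.

\begin{theorem}\label{th:all}
Let a model of the form \eqref{eq:mix}--\eqref{eq:family} satisfy (i)--(iii). Every nonparametric model with the same pooled distribution in Design~A with $n\geq2k+2$ has the same regimes. If $R=0$ or $\T$ is real analytic, it also has the same frequencies.
\end{theorem}

In a single series the transitions overlap, and some statistics cancel when they are summed along the path. A segment length that does not depend on $P$ is still enough.

\begin{theorem}\label{th:series}
Consider two models of the form \eqref{eq:mix}--\eqref{eq:family} that satisfy (i) and (ii) and have real analytic statistics. Assume that each of their transition densities has a stationary distribution. If the pooled distributions agree in Design~B with $N\geq2k+4R+1$, then the models have the same regimes and the same frequencies. If moreover $\tilde P=P$ and the first model satisfies (iv), they are affinely equivalent.
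\end{theorem}

The segments need not start from the stationary distribution. In the bounds of all three theorems, $k$ may be replaced by the number $\kappa\leq k$ of Definition~\ref{def:sums}. This number does not count statistics that depend only on the lags (Design~A) or that cancel along a path (Design~B).

If only conditional independence of the components is of interest, the number of transitions does not even depend on $k$.

\begin{proposition}\label{pr:four}
Assume (i). Consider two nonparametric models, in each of which the component transitions $(z_i,z_i^-)$ are mutually independent given the auxiliary variable. Suppose that the pooled distributions agree for some $n\geq4$, and let $\bs v=\tilde\f^{-1}\circ\f$. Then, in the first model and given almost any $u$, the vectors $(v_j(\z),v_j(\z^-))$, $j=1,\dots,\tilde P$, are mutually independent.
\end{proposition}

This is the starting point of nonparametric separation results such as those of \cite{gcl}. We end the section with the Gaussian model fitted in \cite{snt}. Within a segment, it reads
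\begin{align}
z_i^t=\alpha_i(u)+\sum_{r=1}^R\gamma_{i,r}(u)z_i^{t-r}+\sigma_i(u)e_i^t, \label{eq:gauss}
\end{align}
with independent standard normal $e_i^t$ and $\sigma_i(u)>0$.

\begin{proposition}\label{pr:gauss}
Let two models of the form \eqref{eq:gauss} with $P$ components satisfy (i) and (ii). Assume of the first model that:
\begin{enumerate}[label=(\alph*)]
\item For each $i$, the vector $(\gamma_{i,r}(u))_{r=1}^R$ is nonzero with positive probability.
\item No two components have both almost surely equal AR coefficients and an almost surely constant ratio of innovation variances.
\end{enumerate}
Suppose that the pooled distributions agree in Design~A with $n\geq2R+5$, or that all the autoregressions are stable and the pooled distributions agree in Design~B with $N\geq6R+5$. Then $\tilde\z$ equals $\z$ almost everywhere, up to permutation, scale and shift of the components.
\end{proposition}

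For AR(1) components, for example, eleven consecutive observations per segment are enough.

\section{Sharpness of the conditions}

The three bounds for separate transitions are optimal. The first construction adapts the one of \cite{vs} to autoregressive components.

\begin{proposition}\label{pr:sharp}
Let $P\geq1$, $k\geq1$ and $R\geq0$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item There are two models with analytic statistics, both satisfying (i)--(iv), that have no regime in common and are not affinely equivalent, but whose pooled distributions agree in Design~A with $n=2k$ and in Design~B with $N=2k+R$. All their transition densities have stationary distributions.
\item There are a model satisfying (i)--(iv) and a nonparametric model that have no regime in common, but whose pooled distributions agree in Design~A with $n=2k+1$.
\end{enumerate}
\end{proposition}

\begin{proposition}\label{pr:three}
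Proposition~\ref{pr:four} is false for $n=3$, even if $P=\tilde P=2$, $R=0$ and $\bs v$ is a homeomorphism.
\end{proposition}

The stationary distributions in Theorem~\ref{th:series} play the role that recurrence plays in de Finetti's theorem for Markov chains \cite{df}. This assumption cannot simply be dropped.

\begin{proposition}\label{pr:transient}
There are two models with $P=k=R=1$ and analytic statistics, both satisfying (i)--(iv), that are not affinely equivalent although their pooled distributions agree in Design~B for every $N$.
\end{proposition}

\section{Conclusions and Discussion}

We have shown that the autoregressive iVAE model is identifiable without access to any individual conditional distribution. For every number of components and every AR order, $2k+1$ transitions per segment is the exact number that guarantees affine identifiability. Against nonparametric competitors, the exact number for recovering the regimes is $2k+2$.

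These thresholds are for the worst case over exponential families, and particular families may need fewer transitions. For a single series with $R\geq1$ we have not found the exact length, which lies between $2k+R+1$ and $2k+4R+1$. We have also assumed that the parameters are constant within a segment and that the noise distribution is known.

The results concern identifiability. They do not show that an autoencoder with free parameters for every segment is consistent when the segments stay short. They suggest fitting a distribution for the segment parameters instead, and the convergence rate of such an estimator remains to be studied.

\begin{thebibliography}{99}
\bibitem{amr} Allman, E.S., Matias, C., Rhodes, J.A.: Identifiability of parameters in latent structure models with many observed variables. Ann. Statist. \textbf{37} (2009)
\bibitem{balsells} Balsells-Rodas, C., Matsui, T., Mediano, P.A.M., Wang, Y., Li, Y.: On the identifiability of regime-switching models with multi-lag dependencies. arXiv:2601.03325 (2026)
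\bibitem{bn} Barndorff-Nielsen, O.: Identifiability of mixtures of exponential families. J. Math. Anal. Appl. \textbf{12} (1965)
\bibitem{sobi} Belouchrani, A., Abed-Meraim, K., Cardoso, J.F., Moulines, E.: A blind source separation technique using second-order statistics. IEEE Trans. Signal Process. \textbf{45} (1997)
\bibitem{df} Diaconis, P., Freedman, D.: De Finetti's theorem for Markov chains. Ann. Probab. \textbf{8} (1980)
\bibitem{hsic} Gretton, A., Fukumizu, K., Teo, C.H., Song, L., Sch\"olkopf, B., Smola, A.: A kernel statistical test of independence. In: NeurIPS (2007)
\bibitem{hmm} H\"alv\"a, H., Hyv\"arinen, A.: Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. In: UAI (2020)
\bibitem{snica} H\"alv\"a, H., Le Corff, S., Leh\'ericy, L., So, J., Zhu, Y., Gassiat, E., Hyv\"arinen, A.: Disentangling identifiable features from noisy data with structured nonlinear ICA. In: NeurIPS (2021)
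\bibitem{hipp} Hipp, C.: Sufficient statistics and exponential families. Ann. Statist. \textbf{2} (1974)
\bibitem{hs} Hu, Y., Schennach, S.M.: Instrumental variable treatment of nonclassical measurement error models. Econometrica \textbf{76} (2008)
\bibitem{hushum} Hu, Y., Shum, M.: Nonparametric identification of dynamic models with unobserved state variables. J. Econometrics \textbf{171} (2012)
\bibitem{hulsman} Hulsman, R., Balsells-Rodas, C., Magliacane, S.: Identifiable Markov switching models with instantaneous effects and exponential families. arXiv:2606.02231 (2026)
\bibitem{tcl} Hyv\"arinen, A., Morioka, H.: Unsupervised feature extraction by time-contrastive learning and nonlinear ICA. In: NeurIPS (2016)
\bibitem{gcl} Hyv\"arinen, A., Sasaki, H., Turner, R.E.: Nonlinear ICA using auxiliary variables and generalized contrastive learning. In: AISTATS (2019)
\bibitem{ks} Kasahara, H., Shimotsu, K.: Nonparametric identification of finite mixture models of dynamic discrete choices. Econometrica \textbf{77} (2009)
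\bibitem{ivae} Khemakhem, I., Kingma, D.P., Monti, R.P., Hyv\"arinen, A.: Variational autoencoders and nonlinear ICA: A unifying framework. In: AISTATS (2020)
\bibitem{ns} Neyman, J., Scott, E.L.: Consistent estimates based on partially consistent observations. Econometrica \textbf{16} (1948)
\bibitem{snt} Sipil\"a, M., Nordhausen, K., Taskinen, S.: Identifiable autoregressive variational autoencoders for nonlinear and nonstationary spatio-temporal blind source separation. arXiv:2509.11962 (2025)
\bibitem{song} Song, X., Yao, W., Fan, Y., Dong, X., Chen, G., Niebles, J.C., Xing, E., Zhang, K.: Temporally disentangled representation learning under unknown nonstationarity. arXiv:2310.18615 (2023)
\bibitem{tolle} Tolle, H.M., Balsells-Rodas, C., Wang, Y., Mediano, P.A.M., Nejatbakhsh, A.: Identifying neural dynamics using nonlinear interventional state space models. arXiv:2611.08113 (2026)
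\bibitem{vs} Vandermeulen, R.A., Scott, C.D.: An operator theoretic approach to nonparametric mixture models. Ann. Statist. \textbf{47} (2019)
\bibitem{yamada} Yamada, T., Morioka, H., Kawahara, Y.: Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452 (2026)
\end{thebibliography}

\appendix

\section{Lemmas for sums of sufficient statistics}

The notation below lets us treat both designs together. Throughout this section, $\T$ satisfies (iii), and in Design~B it is real analytic.

\begin{definition}\label{def:sums}
Let $\varphi$ be a function of a transition, and let $\xi\in\cZ^m$ be a list of \emph{free values}.
\begin{itemize}
\item In Design~A, $\varphi^{[m]}(\xi,\omega)$ is the sum of $\varphi$ over $m$ transitions with current values $\xi$ and lags $\omega$.
\item In Design~B, $\omega=(\y,\y')\in\cZ^R\times\cZ^R$, and $\varphi^{[m]}(\xi,\omega)$ is the sum of $\varphi$ over the $m+R$ transitions in the path $(\y,\xi,\y')$.
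\end{itemize}
We call $\omega$ the \emph{context}, and we call $\varphi$ \emph{inert} if $\varphi^{[1]}(\z,\omega)$ is almost everywhere equal to a function of $\omega$ alone. Let $V_i\subset\RR^k$ be the span of all differences $\T_i^{[1]}(\z,\omega)-\T_i^{[1]}(\z',\omega)$, and let $V=V_1\times\dots\times V_P$. Let $\kappa$ be any integer with $1\leq\kappa\leq k$ that bounds every $\dim V_i$ in the exponential family models being compared.
\end{definition}

Changing one free value at a time shows two facts. If $\varphi$ is inert, then $\varphi^{[m]}$ is almost everywhere a function of the context alone. Also, $\T^{[m]}(\cdot,\omega)$ takes its values in a translate of $V$. We call $\omega$ \emph{regular} for $\T$ if, near some point, $\T^{[\kappa]}(\cdot,\omega)$ is a $C^1$ submersion into this translate.

\begin{lemma}\label{le:rank}
The partial derivatives of $\T^{[1]}$ with respect to $\z$, taken at points near which it is $C^1$, span $V$. The regular contexts contain a nonempty open set. If $\T$ is analytic or $R=0$, almost every context is regular.
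\end{lemma}

\noindent\textit{Proof:} The Jacobians are block diagonal, so it is enough to consider one component $i$. The derivatives $\partial\T_i^{[1]}/\partial z_i$ lie in $V_i$. If $\bs a$ is orthogonal to all of them, absolute continuity shows that $\bs a^\top\T_i^{[1]}$ is constant in $z_i$ for almost every context, and by continuity for every context. Thus $\bs a\perp V_i$, which proves the first claim.

In Design~A, choose $\kappa$ transitions at which the derivatives span $V_i$. This property persists under small changes of the lags. In the analytic case a nonzero minor of the Jacobian is nonzero almost everywhere. If $R=0$, there is only one context.

In Design~B, column $t$ of the Jacobian of $\T_i^{[m]}$ is $B_t=B(z_i^{t-R},\dots,z_i^{t+R})$, where the analytic function $B=\partial\T_i^{[1]}/\partial z_i$ does not depend on $t$. The rank of $(B_1,\dots,B_m)$ equals its maximum $r_m$ almost everywhere. Put $r_0=0$, and suppose that $r_{m+1}=r_m$. Then, along almost every path,
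\[
\operatorname{span}(B_1,\dots,B_m)=\operatorname{span}(B_1,\dots,B_{m+1})=\operatorname{span}(B_2,\dots,B_{m+1}).
\]
Repeating this along a longer path gives $B_{m+2R+1}\in\operatorname{span}(B_1,\dots,B_m)$ almost everywhere. The two sides depend on disjoint sets of variables. By Fubini's theorem and continuity, all values of $B$ lie in one subspace of dimension $r_m$, so $r_m=\dim V_i$. Hence $r_m$ increases strictly until it reaches $\dim V_i$, and $r_\kappa=\dim V_i$. \qed

\begin{lemma}\label{le:laplace}
Two measures on a Euclidean space coincide if their Laplace transforms are finite and equal on a dense subset of an open ball.
\end{lemma}

\noindent\textit{Proof:} By convexity both transforms are finite on the ball, so they are continuous and equal there. After tilting at the center of the ball, this is the uniqueness theorem for moment generating functions. \qed

\smallskip
The next lemma solves a version of the functional equation behind the Darmois--Koopman--Pitman theorem (see \cite{hipp}). The unknown function is only measurable, which is why no smoothness of the mixing function is needed.

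\begin{lemma}\label{le:cauchy}
Let $\omega_2$ be regular for $\T$, and let $\psi$ be a real Borel function of a transition. Suppose that there is a set $\mathcal G$ of triples $(\z,\omega_0,\eta)$, of full measure, such that any two of its points with the same $\omega_0$ and the same value of
\[
\T^{[1]}(\z,\omega_0)+\T^{[\kappa]}(\eta,\omega_2)
\]
also have the same value of $\psi^{[1]}(\z,\omega_0)+\psi^{[\kappa]}(\eta,\omega_2)$. Then there is a unique $\bs\beta\in V$ such that $\psi-\bs\beta^\top\T$ is inert.
\end{lemma}

\noindent\textit{Proof:} Let $\mathcal B_\delta$ be the open ball in $V$ with center $0$ and radius $\delta$. By the submersion theorem, there are local $C^1$ coordinates $\eta=\eta(s,r)$, with $s\in\mathcal B_{2\delta}$, in which $\T^{[\kappa]}(\eta,\omega_2)$ equals $s$ plus a constant. By Fubini's theorem we can fix $r$ so that
\[
\mathcal E=\{(\z,\omega_0):(\z,\omega_0,\eta(s,r))\in\mathcal G\text{ for almost all }s\in\mathcal B_{2\delta}\}
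\]
has full measure. Put $\Theta(s)=\psi^{[\kappa]}(\eta(s,r),\omega_2)$. For $(\z,\omega_0),(\z',\omega_0)\in\mathcal E$, call $h=\T^{[1]}(\z,\omega_0)-\T^{[1]}(\z',\omega_0)$ a \emph{step}. The hypothesis gives
\begin{align}
\Theta(s+h)-\Theta(s)=\psi^{[1]}(\z,\omega_0)-\psi^{[1]}(\z',\omega_0) \label{eq:step}
\end{align}
for almost all $s$ with $s,s+h\in\mathcal B_{2\delta}$.

Let $H$ be the set of $h\in\mathcal B_\delta$ for which $\Theta(s+h)-\Theta(s)$ equals a constant $a(h)$ for almost all $s\in\mathcal B_\delta$. By \eqref{eq:step}, $H$ contains every finite sum of steps whose lengths add up to less than $\delta$. Translation is continuous for convergence in measure, so $H$ is closed in $\mathcal B_\delta$ and $a$ is continuous on $H$.

By Lemma~\ref{le:rank}, there are finitely many points $(\z_l,\omega^l)$ such that
\[
(\z_l')_l\longmapsto\sum_l\bigl(\T^{[1]}(\z_l',\omega^l)-\T^{[1]}(\z_l,\omega^l)\bigr)
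\]
is a submersion into $V$ at $(\z_l)_l$. Hence every small $h\in V$ is such a sum, with summands of total length less than $\delta$. Each summand is a limit of steps, because $\T$ is continuous and $\mathcal E$ has full measure. Therefore $H$ contains a neighborhood of $0$. For small $h,h'$, the definition of $a$ gives $a(h+h')=a(h)+a(h')$. Since $a$ is continuous, $a(h)=\bs\beta^\top h$ near $0$ for some $\bs\beta\in V$.

Fix $\omega_0$ for which the section $\mathcal E_{\omega_0}$ has full measure. By \eqref{eq:step}, every point of $\cZ$ has a neighborhood $O$ such that $(\psi-\bs\beta^\top\T)^{[1]}(\cdot,\omega_0)$ is constant on $O\cap\mathcal E_{\omega_0}$. As $\cZ$ is connected, this function is constant on $\mathcal E_{\omega_0}$. Thus $\psi-\bs\beta^\top\T$ is inert. The difference of two such vectors $\bs\beta$ lies in $V$ and is orthogonal to $V$, so it is zero. \qed

\begin{lemma}\label{le:inert}
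Let $p$ and $\tilde p$ be positive transition densities such that $\varphi=\log(p/\tilde p)$ is inert. In Design~B, assume that both have stationary distributions. Then $p=\tilde p$ almost everywhere.
\end{lemma}

\noindent\textit{Proof:} In Design~A, or if $R=0$, the ratio $p/\tilde p$ depends only on the lags, and normalization makes it one. Consider Design~B with $R\geq1$, and write transitions in time order. We claim that, almost everywhere,
\begin{align}
\varphi(\z^0,\dots,\z^R)=C+g(\z^1,\dots,\z^R)-g(\z^0,\dots,\z^{R-1}) \label{eq:cob}
\end{align}
for a constant $C$ and a measurable $g$. By assumption, $\sum_{r=0}^R\varphi(\z^r,\dots,\z^{r+R})$ does not depend on $\z^R$. Fixing $\z^{R+1},\dots,\z^{2R}$ outside a null set gives
\[
\varphi(\z^0,\dots,\z^R)=g_1(\z^0,\dots,\z^{R-1})+g_2(\z^1,\dots,\z^R).
\]
Substituting this into the sum shows that $g_1+g_2$ is inert as a function of a transition of order $R-1$. Moreover, $\varphi$ differs from $(g_1+g_2)(\z^0,\dots,\z^{R-1})$ by a term of the form \eqref{eq:cob}. Inert functions of order zero are constant, so the claim follows by induction on $R$.

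Let $Y_0,Y_1,\dots$ be the successive blocks of $R$ values in the stationary chain with transition density $p$. The sum of $\varphi$ over $m$ transitions is $\Phi_m=mC+g(Y_m)-g(Y_0)$. Since $\mathrm E\,e^{-\Phi_m}=1$ and the variables $g(Y_m)-g(Y_0)$ are tight, $C\geq0$. Exchanging $p$ and $\tilde p$ gives $C\leq0$.

Now put $h=e^{-g}$. Because $\tilde p=pe^{-\varphi}$ integrates to one, $\mathrm E[h(Y_1)\mid Y_0]=h(Y_0)$. Apply Jensen's inequality to the bounded, strictly concave function $x/(1+x)$. Stationarity forces equality, so $h(Y_1)=h(Y_0)$ almost surely. The stationary distribution of a transition has a positive density, and hence $\varphi=0$ almost everywhere. \qed

\section{Proofs}

\subsection{Proof of Theorems 1 and 3}

By discarding observations, we may assume that $n=2\kappa+1$ or $N=2\kappa+4R+1$.

\smallskip\noindent\textbf{Step 1.} The characteristic function of the observations of a segment is that of the noise-free observations times a product of noise factors. By (i) and continuity, the noise-free pooled distributions agree.

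An injective Borel map between Euclidean Borel sets has a Borel image and a Borel inverse. In each model a single latent vector has a positive pooled density. Thus $\bs v=\tilde\f^{-1}\circ\f$ is a Borel bijection between subsets of $\cZ$ and $\tilde\cZ$ of full measure, and it preserves null sets in both directions. We identify $\z$ with $\tilde\z=\bs v(\z)$. Measurability and null sets are then unambiguous. Continuity of $\T$ is used only in the coordinates $\z$, and that of $\tilde\T$ only in the coordinates $\tilde\z$.

Let $\rho>0$ be the density of Lebesgue measure on $\cZ$ with respect to that on $\tilde\cZ$, and put
\[
\psi_{\lam}=\lam^\top\T+\log\bigl(\rho(\z)Q/\tilde Q\bigr).
\]
On $\tilde\cZ$, the first model has transition densities $\tilde Q\exp(\psi_{\lam(u)})/Z(u)$. Let $\Sigma$ denote summation over all transitions of the segment. Dividing the two pooled densities by the product of the factors $\tilde Q$, we get almost everywhere
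\begin{align}
\int\exp(\Sigma\psi_{\lam})\,M_{\y}(d\lam)=\int\exp\bigl(\tilde\lam^\top\Sigma\tilde\T\bigr)\,\tilde M_{\y}(d\tilde\lam)<\infty. \label{eq:pooled}
\end{align}
Here $\y$ consists of all lags in Design~A and of the first $R$ values in Design~B. The measure $M_{\y}$ is obtained by weighting $\pi$ with the density of $\y$ given $u$ and with the factors $1/Z(u)$, and then taking the image under $u\mapsto\lam(u)$. The weights are positive, so $M_{\y}$ has the same null sets as the distribution of $\lam(u)$. Let $\Lambda$ be the support of that distribution.

\smallskip\noindent\textbf{Step 2.} We split the segment into free values $\z\in\cZ$ and $\xi,\eta\in\cZ^\kappa$, with contexts $\omega_0,\omega_1,\omega_2$. In Design~A the free values are the current values and the contexts are their lags. In Design~B we write the path as
\[
(\y_0,\z,\y_1,\xi,\y_2,\eta,\y_3),\qquad\y_l\in\cZ^R,
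\]
and put $\omega_l=(\y_l,\y_{l+1})$. In both designs
\[
\Sigma\varphi=\varphi^{[1]}(\z,\omega_0)+\varphi^{[\kappa]}(\xi,\omega_1)+\varphi^{[\kappa]}(\eta,\omega_2).
\]
The contexts determine $\y$, and $\omega_0$ and $\omega_2$ have no variable in common.

By Lemma~\ref{le:rank} and Fubini's theorem, we can fix $\omega_2$, and in Design~A also $\omega_1$, with three properties: $\omega_2$ is regular for $\tilde\T$; for almost every $\omega_0$, the context $\omega_1$ is regular for $\T$; and \eqref{eq:pooled} holds for almost all values of the remaining variables. Let $\mathcal G$ be the set of $(\z,\omega_0,\eta)$ for which $\omega_1$ is regular and \eqref{eq:pooled} holds for almost every $\xi$. It has full measure.

Take two points of $\mathcal G$ with the same $\omega_0$ and the same value of $\tilde\T^{[1]}(\z,\omega_0)+\tilde\T^{[\kappa]}(\eta,\omega_2)$. Let $a(\lam)$ and $a'(\lam)$ be their values of $\psi_{\lam}^{[1]}(\z,\omega_0)+\psi_{\lam}^{[\kappa]}(\eta,\omega_2)$. The right side of \eqref{eq:pooled} is the same at both points. Hence
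\[
\int e^{\lam^\top s+a(\lam)}M_{\y}(d\lam)=\int e^{\lam^\top s+a'(\lam)}M_{\y}(d\lam)<\infty
\]
for $s=\T^{[\kappa]}(\xi,\omega_1)$ and almost every $\xi$. Since $\omega_1$ is regular, these $s$ are dense in a ball of $s_0+V$, where $s_0$ is one of them. By Lemma~\ref{le:laplace}, the finite measures $e^{\lam^\top s_0+a}M_{\y}$ and $e^{\lam^\top s_0+a'}M_{\y}$ have the same image under the orthogonal projection onto $V$.

The density of the first measure with respect to the second is $e^{a-a'}$. The function $a-a'$ is affine with gradient in $V$, so this density depends only on the projection of $\lam$. It therefore equals one almost everywhere. By continuity, $a(\lam)=a'(\lam)$ for all $\lam\in\Lambda$.

\smallskip\noindent\textbf{Step 3.} Step~2 verifies the hypothesis of Lemma~\ref{le:cauchy} for the statistic $\tilde\T$ and each function $\psi_{\lam}$, $\lam\in\Lambda$. After removing a null set from $\cU$, we obtain for every $u$ a unique $\bs b(u)\in\tilde V$ such that $\psi_{\lam(u)}-\bs b(u)^\top\tilde\T$ is inert. The graph of $\bs b$ is Borel by Fubini's theorem, so $\bs b$ is Borel. Let $\tilde{\bs b}(\tilde u)$ be the orthogonal projection of $\tilde\lam(\tilde u)$ onto $\tilde V$. Then $(\tilde\lam(\tilde u)-\tilde{\bs b}(\tilde u))^\top\tilde\T$ is inert as well.

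If $\bs b(u)=\tilde{\bs b}(\tilde u)$, the logarithm of the ratio of the two transition densities is thus inert. By Lemma~\ref{le:inert},
\begin{align}
\bs b(u)=\tilde{\bs b}(\tilde u)\quad\Longrightarrow\quad K_u=\tilde K_{\tilde u}. \label{eq:match}
\end{align}

\smallskip\noindent\textbf{Step 4.} We now let all contexts $\omega=(\omega_0,\omega_1,\omega_2)$ vary again. By Step~3, given $\omega$ and the auxiliary variable, the free values have in both models a density
\[
q_{\bs b}(\z,\xi,\eta\mid\omega)=\frac{\exp\bigl(\Sigma\log\tilde Q+\bs b^\top\Sigma\tilde\T\bigr)}{C(\bs b,\omega)},
\]
with $\bs b=\bs b(u)$ in the first model and $\bs b=\tilde{\bs b}(\tilde u)$ in the second. Given $\omega$ alone, we therefore have two equal mixtures over one exponential family, and we can argue as in \cite{bn}. If $\omega_2$ is regular for $\tilde\T$, the image under $\Sigma\tilde\T$ of any set of free values of full measure is dense in a ball of a translate of $\tilde V$. Apply Lemma~\ref{le:laplace} to the two mixing distributions divided by $C(\bs b,\omega)$. It shows that $\bs b(u)$ and $\tilde{\bs b}(\tilde u)$ have the same conditional distribution for almost every such $\omega$.

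These $\omega$ have positive measure. Since $\omega$ has a positive density given the auxiliary variable, conditioning on it does not change the null sets of $\pi$ or $\tilde\pi$. Hence the distributions of $\bs b(u)$ and $\tilde{\bs b}(\tilde u)$ have the same null sets. The ranges of $\bs b$ and $\tilde{\bs b}$ are universally measurable, so their intersection contains a Borel set $D$ that has probability one for both. By \eqref{eq:match}, the sets $\cU_0=\bs b^{-1}(D)$ and $\tilde\cU_0=\tilde{\bs b}^{-1}(D)$ give the same regimes.

If $R=0$ or the statistics are analytic, almost every $\omega_2$ is regular. Integrating over $\omega$ then shows that $\bs b(u)$ and $\tilde{\bs b}(\tilde u)$ have the same distribution. So there is a coupling under which they are equal, and the frequencies agree by \eqref{eq:match}.

\smallskip\noindent\textbf{Step 5.} The rest is the argument of \cite{ivae,snt}. By (iv), there are $u_0,\dots,u_{Pk}\in\cU_0$ with affinely independent $\lam(u_l)$. Choose $\tilde u_l$ with $\tilde K_{\tilde u_l}=K_{u_l}$. The log likelihood ratio of regime $l$ to regime $0$ can be computed in either model, so almost everywhere
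\[
(\lam(u_l)-\lam(u_0))^\top\T=(\tilde\lam(\tilde u_l)-\tilde\lam(\tilde u_0))^\top\tilde\T+c_l,\qquad l=1,\dots,Pk.
\]
Solving gives $\T=\bs A'\tilde\T+\bs c'$ with a square matrix $\bs A'$. If $\bs A'$ were singular, a nontrivial linear combination of the entries of $\T$ would be constant. Different $\T_i$ depend on different variables, so this would contradict (iv). Hence \eqref{eq:affine} holds. \qed

\subsection{Proof of Theorem 2}

The idea of forcing a nonnegative mean square to vanish comes from the finite case \cite{vs}. Take $n=2\kappa+2$, remove the noise and identify the latent spaces as in Step~1 above. This time we write all densities on $\cZ$.

For a group of $\kappa+1$ transitions, let $\mathcal F$ be the $\sigma$-field generated by their lags and by $\T^{[\kappa+1]}$. Let $P_*$ be the distribution of such a group in the first model at one fixed value of $u$. The likelihood ratio of any other value of $u$ to $P_*$ is $\mathcal F$-measurable. For a bounded Borel function $g$ of the group, put $g^\circ=g-\mathrm E_*[g\mid\mathcal F]$. In the first model, $g^\circ$ then has conditional mean zero given $u$ and the lags.

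Split the segment into two such groups $W$ and $W'$. In the first model they are independent given $u$ and all lags, so $\mathrm E[g^\circ(W)g^\circ(W')]=0$. In the second model they are i.i.d.\ given $\tilde u$, so the same expectation is
\[
\int\bigl(\mathrm E_{\tilde u}\,g^\circ\bigr)^2\,\tilde\pi(d\tilde u).
\]
Thus, for almost every $\tilde u$, we have $\mathrm E_{\tilde u}\,g^\circ=0$ for all indicators $g$ of sets in a countable generating algebra. Let $\ell>0$ be the density of a group given $\tilde u$ with respect to $P_*$. Then
\[
\mathrm E_*[\ell g]=\mathrm E_*\bigl[\ell\,\mathrm E_*[g\mid\mathcal F]\bigr]=\mathrm E_*\bigl[\mathrm E_*[\ell\mid\mathcal F]\,g\bigr]
\]
for all these $g$, and so $\ell=\mathrm E_*[\ell\mid\mathcal F]$ almost everywhere.

Let $\tilde p_{\tilde u}$ be the transition density of the second model, and put $\psi=\log(\tilde p_{\tilde u}/Q)$. We have shown that $\psi^{[\kappa+1]}$ is almost everywhere a function of the lags and of $\T^{[\kappa+1]}$. Fixing the lags of $\kappa$ of the transitions at a regular context outside a null set gives the hypothesis of Lemma~\ref{le:cauchy}. Hence $\psi-\bs b(\tilde u)^\top\T$ is inert for a unique $\bs b(\tilde u)\in V$. The remainder of Step~3, and Step~4, now apply with the roles of the two models exchanged. \qed

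\subsection{Proof of Proposition 1}

We use the fourth-order expression familiar from kernel independence tests \cite{hsic}. Remove the noise as in Step~1, and write the transitions $w_1,\dots,w_4$ in the coordinates of the second model. Fix $j$. Let $C$ be an event determined by the $j$th component of a transition and $D$ an event determined by the other components, and put
\[
g(w,w')=1_C(w)\bigl(1_D(w)-1_D(w')\bigr).
\]
In the first model,
\[
\mathrm E[g(w_1,w_2)g(w_3,w_4)]=\int\bigl(P_u(C\cap D)-P_u(C)P_u(D)\bigr)^2\pi(du).
\]
The same formula in the second model shows that the left side is zero. Letting $C$ and $D$ run through countable generating algebras, we find that for almost every $u$ each component is independent of all the others. \qed

\subsection{Proof of Proposition 2}

The model \eqref{eq:gauss} has the form \eqref{eq:family}, where $\T_i$ consists of the monomials of degree one and two in $(z_i,z_i^-)$. In Design~A, only $R+2$ of them involve the current value. In Design~B, changing one free value changes the sums of all linear monomials by the same amount. It changes the sum of $z_i^{t-r}z_i^{t-r'}$ by an amount that depends on $r,r'$ only through $|r-r'|$. So we may take $\kappa=R+2$ in both designs, and the two models have the same regimes.

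The rest is a standard second-order argument (compare \cite{sobi,snica,tolle}). Let $u\in\cU_0$ and $K_u=\tilde K_{\tilde u}$, and let $m_i(\y)$ be the conditional mean of $z_i$ at lags $\y$. For almost all $\y,\y'$, the log likelihood ratio between these two lag values equals
\[
\sum_iz_i\bigl(m_i(\y)-m_i(\y')\bigr)/\sigma_i^2(u)
\]
plus a constant. Computed in the second model, it is an affine function of $\tilde\z$. Varying $\y$ and $\y'$ shows that $z_i$ is almost everywhere affine in $\tilde\z$ whenever some $\gamma_{i,r}(u)\neq0$. By (a), $\z=\bs M\tilde\z+\bs d$, and $\bs M$ is invertible because $\z$ has a density.

Let $\bs\Gamma_r(u)$ and $\bs D(u)$ be the diagonal matrices of AR coefficients and innovation variances. Comparing conditional means and covariances gives, for $u,u'\in\cU_0$ and matching $\tilde u,\tilde u'$,
\[
\bs\Gamma_r(u)\bs M=\bs M\tilde{\bs\Gamma}_r(\tilde u),\qquad
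\bs D(u)\bs D(u')^{-1}\bs M=\bs M\tilde{\bs D}(\tilde u)\tilde{\bs D}(\tilde u')^{-1}.
\]
If a column of $\bs M$ had nonzero entries in two rows, the corresponding components would violate (b). Thus $\bs M$ is a scaled permutation matrix. \qed

\subsection{Proof of Proposition 3}

Let both mixing functions be the identity, and let $\phi$ be the standard normal density. Put $e_i=z_i^t-z_i^{t-1}/2$ if $R\geq1$, and $e_i=z_i^t$ if $R=0$. The lags, or the initial values, are i.i.d.\ standard normal and independent of $u$. Take $m=2k+1$ for (a) and $m=2k+2$ for (b), and define the innovation densities
\[
q_j(e)=\phi(e)\Bigl(1+\frac{j}{m+1}\tanh e\Bigr),\qquad j=0,\dots,m.
\]
In each segment, every component independently chooses an index $j$ with probability $2^{1-m}\binom mj$. The first model uses the odd indices and the second the even ones, so they have no regime in common. Each regime consists of stable autoregressions and has a stationary distribution.

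A product of $m-1$ values of $q_j$ is a polynomial in $j$ of degree at most $m-1$, so its $m$th difference vanishes:
\[
\sum_{j=0}^m(-1)^j\binom mj\prod_{t=1}^{m-1}q_j(e^t)=0.
\]
Hence the pooled distributions of $m-1$ transitions agree in both designs.

There are $k+1$ odd indices. The first model has the form \eqref{eq:family} with $Q_i=q_1(e_i)$ and $T_{i,l}=\log(q_{2l+1}/q_1)(e_i)$, $l=1,\dots,k$. Its parameters $\lam_i$ independently take the value $\bs 0$ or one of the $k$ unit vectors, so $\lam$ is not confined to a hyperplane. In case (a) the second model has the same form, with $\tilde Q_i=q_0(e_i)$ and $\tilde T_{i,l}=\log(q_{2l}/q_0)(e_i)$. The functions $1$ and $\log(1+jx/(m+1))$, $j=1,\dots,m$, are linearly independent on $(-1,1)$, because the derivatives of the logarithms have distinct poles. This gives (iv), and it shows that no $\tilde T_{i,l}$ is an affine function of $\T$. \qed

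\subsection{Proof of Proposition 4}

Let $\tilde\z\in(-1/2,1/2)^2$ be observed directly, and define
\[
z_1=\tilde z_1+\tilde z_2,\qquad z_2=\frac{\tilde z_1-\tilde z_2}{1-|z_1|}.
\]
This is a homeomorphism onto $(-1,1)^2$. For $|\theta|\leq\sqrt3$, give $\tilde\z$ the density proportional to
\[
\cosh(z_1/2)+\theta\sinh(z_1/2).
\]
It is positive because $\tanh(1/2)<1/\sqrt3$, and its normalizing constant does not depend on $\theta$. For every $\theta$, the variable $z_2$ is uniform and independent of $z_1$. The variables $\tilde z_1,\tilde z_2$ are independent for $\theta=\pm1$, but not for $\theta=0$.

Let the first model have components $\z$ and draw $\theta=-\sqrt3,0,\sqrt3$ with probabilities $1/6,2/3,1/6$. Let the second have components $\tilde\z$ and draw $\theta=\pm1$ with equal probabilities. The first three moments of $\theta$ agree, and therefore so do the pooled distributions for $n=3$. The conclusion of Proposition~\ref{pr:four} fails at $\theta=0$. \qed

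\subsection{Proof of Proposition 5}

Let the mixing functions be the identity. For $0\leq a\leq1$, put $h_a(z)=ae^z+(1-a)e^{-z}$, and take the initial density and the transition density
\[
e^{-1/2}\phi(z)h_a(z),\qquad p_a(z\mid y)=e^{-1/2}\phi(z-y)\,h_a(z)/h_a(y).
\]
A path of length $N$ has density $e^{-N/2}h_a(z^N)\phi(z^1)\prod_{t=2}^N\phi(z^t-z^{t-1})$, which is affine in $a$. Drawing $a$ uniformly from $\{0,1\}$ or from $\{1/3,2/3\}$ thus gives the same pooled distribution for every $N$.

Both models have the form \eqref{eq:family} with $k=1$ and $\lambda\in\{0,1\}$, and both satisfy (iv). The statistic $T=\log(p_1/p_0)=2(z-y)$ is unbounded, whereas $\tilde T=\log(p_{2/3}/p_{1/3})$ is bounded. Hence \eqref{eq:affine} fails. \qed

\end{document}
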